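# A short convergence proof for the Projected Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projected Newton method of Cornelis, Schenkels and Vanroose computes a Tikhonov solution together with the parameter prescribed by the discrepancy principle. Their convergence theorem assumes a lower bound on the step-lengths and concludes that the minimum of two quantities tends to zero. We give a short, self-contained proof with a stronger conclusion. Comparing each iterate with a least squares solution bounds the search direction by an explicit multiple of the nonlinear residual. Under the same hypothesis, the residual then shrinks by a fixed factor in every iteration. As a complement, we show that the hypothesis is necessary for convergence and that it can fail.

## 1. Introduction

Consider a linear inverse problem $Ax=b$, where $A\in\mathbb R^{m\times n}$ is ill-conditioned and $b$ is noisy. Tikhonov regularization replaces it by the minimization of $\|Ax-b\|^2+\alpha\|x\|^2$. Given an estimate $\sigma$ of the size of the noise, the discrepancy principle [1] selects the value $\alpha>0$ for which the minimizer satisfies $\|Ax-b\|=\sigma$. Landi [2] finds the solution and the parameter together by applying Newton's method to a system of optimality conditions. The Projected Newton method of Cornelis, Schenkels and Vanroose [3] lowers the cost by taking the $k$th Newton step in the $k$th Krylov subspace.

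The main theoretical result of [3] is its convergence theorem, Theorem 4.2. It is reached through two identities for bidiagonal matrices, a descent theorem, a nonsingularity lemma, and a series argument in which the iterations are split into two classes. The theorem stops short of showing that the residual tends to zero. That conclusion appears in [3, Remark 4.3] under the extra assumption that the inverse projected Jacobians are uniformly bounded. Cornelis and Vanroose [4] later derived the descent property from the fact that the subspace contains the current residual, a mechanism familiar from Newton–Krylov methods [5]. Li [6] extends the method to Bayesian problems and states a convergence result for that variant.

In this paper we prove the theorem of [3] from two short lemmas. The first compares an iterate with a least squares solution. The second solves the Newton equations by elimination, which shows both that the direction exists and that it is small. A linear rate of convergence is then immediate. The argument uses no properties of bidiagonal matrices, no series of step-lengths, no subsequences and no compactness.

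Several ingredients are borrowed. The descent argument is that of [4, Theorem 4.1]. The observation that the discrepancy never drops below $\sigma$ is from [3, Lemma 4.1]. Bounding a multiplier by means of a strictly feasible point is a classical device, see for instance [7]. The plan of bounding the inverse Jacobians is suggested by [3, Remark 4.3]. As we recall, it is also followed in [6, section 4], with which we have not made a line-by-line comparison. Our contribution is to obtain all the required bounds explicitly from a single inequality.

Sections 2 and 3 describe the problem and the algorithm, and section 4 contains the complete proof. Section 5, which the proof does not use, examines the step-length hypothesis. Section 6 concludes. We assume exact arithmetic throughout.

## 2. Noise constrained Tikhonov regularization

Let us write
$$
\varphi(x)=\tfrac12\|Ax-b\|^2-\tfrac12\sigma^2,\qquad g(x)=\nabla\varphi(x)=A^T(Ax-b).
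$$
The *noise constrained Tikhonov problem* is to minimize $\frac12\|x\|^2$ subject to $\varphi(x)=0$. Its Lagrangian is $\mathcal L(x,\lambda)=\frac12\|x\|^2+\lambda\varphi(x)$. At $z=(x,\lambda)$, the gradient and Hessian of $\mathcal L$ are
$$
F(z)=\begin{pmatrix}u\\ \varphi\end{pmatrix},\qquad
J(z)=\begin{pmatrix}I+\lambda A^TA&g\\ g^T&0\end{pmatrix},\qquad\text{where } u=x+\lambda g. \tag{1}
$$
Let $x^\dagger$ be a minimizer of $\|Ax-b\|$. We assume that
$$
\|Ax^\dagger-b\|<\sigma<\|b\|. \tag{2}
$$

Every root $(x^*,\lambda^*)$ of $F$ with $\lambda^*\ge0$ solves the problem. Indeed, $x^*$ minimizes the strictly convex function $\mathcal L(\cdot,\lambda^*)$, which equals $\frac12\|x\|^2$ on the feasible set. Moreover $\lambda^*>0$, since otherwise $x^*=0$ and $\|b\|=\sigma$. Hence $x^*$ is the Tikhonov solution for $\alpha=1/\lambda^*$.

**Remark 2.1.** Condition (2) is implicit in [3], where $F$ is taken to have a root with $\lambda^*>0$ and the algorithm requires $A^Tb\ne0$. In that case $x^*\ne0$, so $g(x^*)=-x^*/\lambda^*\neq0$, which gives the first inequality. The second follows from $0<\mathcal L(x^*,\lambda^*)\le\mathcal L(0,\lambda^*)$.

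## 3. Projected Newton method

### 3.1. The projected Newton direction

Put $\mathcal K_0=\{0\}$ and, for $k\geq1$,
$$
\mathcal K_k=\operatorname{span}\{(A^TA)^jA^Tb:0\le j<k\},\qquad \mathcal W_k=\mathcal K_k\times\mathbb R .
$$
These subspaces are nested and eventually constant, and we do not assume that $\dim\mathcal K_k=k$. It is clear from their definition that
$$
x\in\mathcal K_{k-1}\quad\Longrightarrow\quad g(x)\in\mathcal K_k\ \text{ and }\ F(x,\lambda)\in\mathcal W_k. \tag{3}
$$
The projected Newton direction $p=(\Delta x,\Delta\lambda)$ at $z$ is defined by the Galerkin condition
$$
p\in\mathcal W_k,\qquad J(z)p+F(z)\perp\mathcal W_k. \tag{4}
$$
We write $z_k=(x_k,\lambda_k)$ and $F_k=F(z_k)$.

**Algorithm 1 (Projected Newton method [3]).** Fix $c,\tau\in(0,1)$ and start from $x_0=0$ and $\lambda_0>0$. For $k=1,2,\dots$, as long as $F_{k-1}\ne0$:

1. Solve (4) at $z_{k-1}$ for $p_k=(\Delta x_k,\Delta\lambda_k)$.
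2. Set $\hat\gamma_k=1$ if $\lambda_{k-1}+\Delta\lambda_k>0$, and $\hat\gamma_k=-\tau\lambda_{k-1}/\Delta\lambda_k$ otherwise.
3. Set $z_k=z_{k-1}+\gamma_kp_k$, where $\gamma_k$ is the first of $\hat\gamma_k,\tau\hat\gamma_k,\tau^2\hat\gamma_k,\dots$ for which
$$
\|F_k\|^2<(1-2c\gamma_k)\|F_{k-1}\|^2. \tag{5}
$$

Step 2 ensures that $0<\gamma_k\le1$ and $\lambda_k>0$. The values used in [3] are $c=10^{-4}$ and $\tau=0.9$.

### 3.2. Bidiagonalization

Let us check that this is Algorithm 2 of [3]. There, Golub–Kahan bidiagonalization supplies an orthonormal basis $V_k$ of $\mathcal K_k$ and a matrix $B_{k+1,k}$ such that $\|AV_ky-b\|=\big\|B_{k+1,k}y-\|b\|e_1\big\|$. The projected function $F^{(k)}$ and Jacobian $J^{(k)}$ of [3] are therefore the gradient and Hessian of $\mathcal L(V_ky,\lambda)$. With $W=\operatorname{diag}(V_k,1)$, the chain rule gives $F^{(k)}=W^TF$ and $J^{(k)}=W^TJW$. So the Newton equation for $F^{(k)}$ is (4).

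The line search of [3] uses $\|F^{(k)}\|$ at the old point and $\|F^{(k+1)}\|$ at the trial point, the latter with a vanishing row of the residual omitted. By (3), both are equal to $\|F\|$ at the respective point. The basis plays no further role.

## 4. Proof of convergence

We will see that the iterates stay in the set
$$
\mathcal S=\{(x,\lambda):\ \lambda\ge0,\ \ \varphi(x)\ge0,\ \ \|F(x,\lambda)\|\le\|F_0\|\}.
$$
Define the positive constants
$$
\delta=\sigma^2-\|Ax^\dagger-b\|^2,\quad R=\|F_0\|+\|x^\dagger\|,\quad
\kappa=1+\frac{\|A\|^2R^2}{2\delta},\quad M=1+\kappa\Big(1+\frac R\delta\Big)^2 .
$$

**Lemma 4.1.** *On $\mathcal S$ we have $\|x-x^\dagger\|\le R$, $\ \lambda\le R^2/(2\delta)$ and $\|g\|\ge\delta/R$.*

*Proof.* Let $d=x-x^\dagger$. Since $Ax^\dagger-b$ is orthogonal to the range of $A$, we have $g^Td=\|Ad\|^2=2\varphi+\delta\ge\delta$. Hence
$$
R^2\ge\|u-x^\dagger\|^2=\|d+\lambda g\|^2\ge\|d\|^2+2\lambda\delta. \tag{6}
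$$
This gives the first two bounds. The third follows from $\delta\le g^Td\le R\|g\|$. ∎

**Lemma 4.2.** *Let $z\in\mathcal S$ with $x\in\mathcal K_{k-1}$. Then (4) has a unique solution $p$, and*

- *(a) $\|p\|\le M\|F\|$;*
- *(b) $F^TJp=-\|F\|^2$;*
- *(c) $\varphi(x+\gamma\Delta x)\ge0$ for $0\le\gamma\le1$.*

*Proof.* Let $P$ be the orthogonal projector onto $\mathcal K_k$, and let $G$ be the restriction of $I+\lambda PA^TA$ to $\mathcal K_k$. It is symmetric, with eigenvalues in $[1,\kappa]$ by Lemma 4.1. By (3), condition (4) reads
$$
G\Delta x+\Delta\lambda\, g=-u,\qquad g^T\Delta x=-\varphi .
$$
Since $g\ne0$, elimination gives the unique solution
$$
\Delta\lambda=\frac{\varphi-g^TG^{-1}u}{g^TG^{-1}g},\qquad \Delta x=-G^{-1}(u+\Delta\lambda\,g). \tag{7}
$$
The numerator is at most $(1+\|g\|)\|F\|$ in modulus, and the denominator is at least $\|g\|^2/\kappa$. Therefore
$$
\|p\|\le\|u\|+(1+\|g\|)|\Delta\lambda|\le\Big(1+\kappa\big(1+\|g\|^{-1}\big)^2\Big)\|F\|\le M\|F\|.
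$$
Part (b) holds because $F\in\mathcal W_k$, so that $Jp+F\perp F$. For (c), convexity gives $\varphi(x+\gamma\Delta x)\ge\varphi+\gamma g^T\Delta x=(1-\gamma)\varphi\ge0$. ∎

**Theorem 4.3.** *Algorithm 1 is well defined. Suppose that, for some $\beta>0$, every step-length satisfies*
$$
\gamma_k\ge\min\Big(1,\ \beta\,\frac{\|F_{k-1}\|^2}{\|p_k\|^2}\Big). \tag{8}
$$
*Then*
$$
\|F_k\|\le q^k\|F_0\|,\qquad q=1-c\min(1,\beta/M^2)<1. \tag{9}
$$
*In particular, either $F_k=0$ for some $k$, or*
$$
\lim_{k\to\infty}\min\Big(\|F_k\|,\frac{\|F_k\|^2}{\|p_{k+1}\|}\Big)=0. \tag{10}
$$
*The iterates reach or converge to the solution of the noise constrained Tikhonov problem and its multiplier.*

*Proof.* Suppose that $z_{k-1}\in\mathcal S$, $x_{k-1}\in\mathcal K_{k-1}$ and $\lambda_{k-1}>0$, as is the case for $k=1$. Then $p_k$ exists by Lemma 4.2. By (b), the derivative of $\|F(z_{k-1}+\gamma p_k)\|^2$ at $\gamma=0$ is $-2\|F_{k-1}\|^2<0$. Since $c<1$, the line search terminates. Step 2, part (c) and (5) now give $\lambda_k>0$ and $z_k\in\mathcal S$, and clearly $x_k\in\mathcal K_k$. By induction, the algorithm is well defined.

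By (a), hypothesis (8) gives $\gamma_k\ge\min(1,\beta/M^2)$. So (5) yields
$$
\|F_k\|\le(1-c\gamma_k)\|F_{k-1}\|\le q\|F_{k-1}\|,
$$
which proves (9) and hence (10). Finally, $\|z_k-z_{k-1}\|\le Mq^{k-1}\|F_0\|$. Thus an infinite sequence of iterates converges to a root of $F$ with $\lambda\ge0$, which is the solution by section 2. ∎

Theorem 4.2 of [3] is the alternative "$F_k=0$ for some $k$, or (10)" under hypothesis (8) with $\beta=2(1-c)\tau/\zeta$, where $\zeta$ is a Lipschitz constant. It is therefore contained in Theorem 4.3.

**Remark 4.4.** Lemma 4.2 also contains the descent theorem and the nonsingularity lemma of [3] (Theorem 3.5 and Lemma 4.1 there). The estimate in (a) works for any right-hand side in $\mathcal W_k$. Hence $\|(J^{(k)})^{-1}\|\le M$ along the iteration, which is the bound assumed in [3, Remark 4.3].

**Remark 4.5.** For the weaker conclusion (10), condition (2) is needed only to guarantee that the iterates exist. For any infinite sequence satisfying (5) and (8), the argument of [3] can be condensed to
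$$
\min(1,\beta)\,\min\Big(\|F_k\|,\frac{\|F_k\|^2}{\|p_{k+1}\|}\Big)^2\le\gamma_{k+1}\|F_k\|^2\le\frac{\|F_k\|^2-\|F_{k+1}\|^2}{2c}.
$$
The right-hand side tends to zero because $\|F_k\|$ is decreasing.

## 5. The step-length hypothesis

The derivation of (8) in [3, Lemma 3.7] applies to a line search that starts at $1$. Step 2 of the algorithm may start it at a much smaller value. We now determine exactly when (8) holds, and we show that it cannot be dropped from the theorem.

### 5.1. When the hypothesis holds

**Theorem 5.1.** *Suppose that Algorithm 1 does not stop. Then $z_k$ converges, and the following are equivalent:*

- *(i) $\lim\lambda_k>0$;*
- *(ii) (8) holds for some $\beta>0$;*
- *(iii) $F_k\to0$.*

*Proof.* By Lemma 4.2(a) and (5),
$$
\|z_k-z_{k-1}\|\le M\gamma_k\|F_{k-1}\|\le\frac Mc\big(\|F_{k-1}\|-\|F_k\|\big),
$$
so $z_k$ converges. Theorem 4.3 shows that (ii) implies (iii), and section 2 shows that (iii) implies (i).

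Assume (i). Since $|\Delta\lambda_k|\le M\|F_0\|$, we have $\inf\hat\gamma_k>0$. The map $F$ is quadratic:
$$
F(z+\gamma p)=F+\gamma Jp+\gamma^2Q,\qquad Q=\big(\Delta\lambda\,A^TA\Delta x,\ \tfrac12\|A\Delta x\|^2\big).
$$
By Lemma 4.1, $J$ is bounded on $\mathcal S$. By Lemma 4.2(a), both $\|Jp\|$ and $\|Q\|$ are then at most a fixed multiple of $\|F\|$. Together with Lemma 4.2(b), this gives a constant $C>0$, independent of $k$, such that
$$
\|F(z_{k-1}+\gamma p_k)\|^2\le(1-2\gamma+C\gamma^2)\|F_{k-1}\|^2,\qquad 0\le\gamma\le1 .
$$
Every trial value below $2(1-c)/C$ is thus accepted, so $\inf\gamma_k>0$. Lemma 4.2(b) also shows that $\|F_{k-1}\|/\|p_k\|\le\|J(z_{k-1})\|$ is bounded. Hence (8) holds for small $\beta$. ∎

### 5.2. An example where it fails

Newton steps that are shortened to preserve positivity can stall at the boundary, as Wächter and Biegler showed for interior point methods [8]. The same can happen here.

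**Theorem 5.2.** *Let $c=10^{-4}$. There exist $A$, $b$ and $\sigma$ satisfying (2), and $\lambda_0>0$, such that $\inf_k\|F_k\|>0$. By Lemma 4.2(a), (10) then fails as well.*

*Proof.* **Step 1: a trap.** Suppose that $\mathcal K_j=\mathbb R^n$, so that $p=-J^{-1}F$ from iteration $j$ on. Let $\bar z=(\bar x,0)$ satisfy
$$
0<\varphi(\bar x)<g(\bar x)^T\bar x. \tag{11}
$$
Then $J(\bar z)$ is invertible, and (7) gives $\Delta\lambda<0$ at $\bar z$. So on some closed ball around $\bar z$ we have $F\ne0$ and $\|p\|\le-C\Delta\lambda$, with a constant $C>0$. A step taken from this ball has length at most $C$ times the decrease in $\lambda$, and $\lambda$ stays positive. If $\|z_j-\bar z\|+C\lambda_j$ is less than the radius, all later iterates therefore remain in the ball. It now suffices to find data for which $z_j$ can be brought arbitrarily close to such a point by varying $\lambda_0$.

**Step 2: the data.** Let $\theta\in(\pi/2,2\pi/3)$ satisfy $\cot\theta=-\frac12$. For $N\ge2$ and $\varepsilon,t>0$, put $m=n=N+1$, $a=\cot(2^{-N}\theta)$ and
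$$
b=(a,\varepsilon,\dots,\varepsilon,2)^T,\qquad\sigma^2=3,\qquad [Ax]_i=\frac{ta}{[b]_i}\big([x]_i-[x]_{i+1}\big).
$$
Here $[\,\cdot\,]_i$ denotes the $i$th entry and $[x]_{n+1}=0$. The matrix $A$ is invertible and upper bidiagonal, and (2) holds. Since $A^Tb=ta\,e_1$ and $A^TA$ is tridiagonal with nonzero off-diagonal entries, we have $\mathcal K_k=A\mathcal K_k=\operatorname{span}(e_1,\dots,e_k)$ for $k\le n$.

In the variables $r=Ax-b$ and $\ell=t^2\lambda/a$,
$$
\frac{t^2}{a}\mathcal L=h(r)+\ell\varphi,\qquad \varphi=\frac{\|r\|^2-3}{2},\qquad
h(r)=\frac1{2a^3}\sum_{i=1}^n\Big(\sum_{j\ge i}[b]_j[b+r]_j\Big)^2 .
$$
We first study the *undamped* iteration, in which every $\gamma_k=1$. It starts at $r=-b$. By affine invariance, step $k$ is the Newton step for a stationary point of $h+\ell\varphi$ with respect to $\ell$ and the first $\min(k,n)$ entries of $r$. In particular, it does not depend on $t$.

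Let $w$ and $v$ be the first and last entries of $r$. Since $h$ is convex, a step exists whenever $\ell>0$ and $w\ne0$, and it depends continuously on the current point and on the coefficients of $h$. We may therefore begin with $\varepsilon=0$. The middle entries of $r$ then stay zero, and
$$
h=\frac1{2a}\Big(a+w+\frac{2(2+v)}a\Big)^2+\frac{2N(2+v)^2}{a^3}. \tag{12}
$$

**Step 3: the first $N$ steps.** Here $v=-2$, so $h=(a+w)^2/(2a)$ and $\varphi=(w^2+1)/2$. With $\mu_k=(1+w_k^2)/(2w_k^2)$, the Newton equations give
$$
w_{k+1}=\frac{w_k^2-1}{2w_k},\qquad \varphi_{k+1}=\frac{\mu_k}{2}\varphi_k,\qquad
\ell_{k+1}=\mu_k\Big(\ell_k+\frac1a\Big)-\frac1{w_k}-\frac1a .
$$
The doubling formula for the cotangent gives $w_k=-\cot(2^{k-N}\theta)$. Thus $w_N=\frac12$, and $-a\le w_k<0$ for $k<N$. In particular, $\ell_0>0$ implies $\ell_1,\dots,\ell_N>0$.

For $k\le N-2$ we have $\mu_k<\frac23$ and $|w_k|>1$, while $\mu_{N-1}=1/(1-1/\sqrt5)<1.9$ and $|w_{N-1}|>\frac12$. Hence $\varphi_{k+1}<0.95\,\varphi_k$ in each step. The same bounds show that $\ell_0=1$ leads to $\ell_{N-1}\le3$ and $\ell_N<9$. Since $\ell_N$ is a strictly increasing affine function of $\ell_0$, there is a compact interval $\Lambda\subset(1,\infty)$ of values of $\ell_0$ on which $\ell_N$ runs through $[40,100]$.

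**Step 4: two more steps.** These start from $(w,v)=(\frac12,-2)$, $\varphi_N=\frac58$ and $\ell_N\in[40,100]$. As $N\to\infty$ we have $a\sim2^N/\theta$, so by (12) the polynomial $h-a/2$ tends to $w$ coefficientwise. For $h=w$, the Newton step in $r=(w,v)$ is
$$
\ell^+=\frac{\ell\varphi-w}{\|r\|^2},\qquad\Delta r=-\frac{(1,0)+\ell^+r}{\ell},\qquad\varphi^+=\frac12\|\Delta r\|^2 .
$$
In this limit we obtain
$$
\ell_{N+1}=\frac{5\ell_N-4}{34},\qquad w_{N+1}=\frac{29}{68}-\frac{16}{17\ell_N},\qquad \varphi_{N+1}=\frac{25}{544}+\frac8{17\ell_N^2}.
$$
So $\ell_{N+1}>5$, $\ 0.40<w_{N+1}<0.42$ and $0.045<\varphi_{N+1}<0.047$.

The sign of $\ell_{N+2}$ is that of $\ell_{N+1}\varphi_{N+1}-w_{N+1}$. It is negative at $\ell_N=40$, where $\ell_{N+1}<6$, and positive at $\ell_N=100$, where $\ell_{N+1}>14$. Wherever $\ell_{N+2}=0$, we have
$$
w_{N+2}=w_{N+1}-\frac1{\ell_{N+1}}>0.2,\qquad 0<\varphi_{N+2}=\frac1{2\ell_{N+1}^2}<0.02 .
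$$

All these strict inequalities survive uniformly small perturbations. For the bounds on $w_{N+2}$ and $\varphi_{N+2}$, the reason is that $|\ell_{N+2}|$ is bounded away from zero on the compact set of parameters where one of them fails. They therefore hold for large $N$. Moreover, $g^Tx=r^T(r+b)=aw+O(1)$ as $N\to\infty$, so $w_{N+2}>0.2$ gives (11) for large $N$.

Fix such an $N$, and then a sufficiently small $\varepsilon>0$. Let $\bar\ell$ be the largest zero in $\Lambda$ of $\ell_{N+2}$, viewed as a function of $\ell_0$. We have shown the following.

- For $\ell_0=\bar\ell$, we have $\ell_k>0$ for $k\le N+1$ and $0<\varphi_k<0.95\,\varphi_{k-1}$ for $1\le k\le N+2$.
- For $\ell_0=\bar\ell$, the point $\bar z=z_{N+2}$ has multiplier zero and satisfies (11).
- For $\ell_0$ slightly larger than $\bar\ell$, we have $\ell_{N+2}>0$.

**Step 5: the line search.** For fixed $r$ and $\ell$, the vector $u=x+\lambda A^Tr$ is proportional to $1/t$. Hence $\|F_k\|\to\varphi_k$ as $t\to\infty$. Since $0.95^2<1-2c$, we can fix $t$ so that all $N+2$ undamped steps from $\ell_0=\bar\ell$ satisfy (5). For slightly larger $\ell_0$ they still satisfy (5), and all their multipliers are positive. Algorithm 1 therefore takes exactly these steps. As $\ell_0\downarrow\bar\ell$ we have $z_{N+2}\to\bar z$, and step 1 applies. ∎

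The example uses a large scaling of $A$ and a carefully chosen $\lambda_0$, so it does not conflict with the good practical behavior reported in [3]. It concerns the step-length rule of [3] only. We make no claim about other rules, including that of [6].

## 6. Conclusions & outlook

We have derived the convergence theorem of the Projected Newton method from the inclusion (3), the inequality (6) and one elimination step. Under the original hypothesis, this gives a linear rate and convergence of the iterates, with explicit constants that do not involve the dimensions of the problem. For a run that does not stop, the hypothesis fails precisely when the multipliers tend to zero, and this can occur.

Two questions remain. The factor $q$ in (9) is a worst-case estimate, and a bound that reflects the quality of the Krylov subspaces would be more informative. It would also be useful to know which safeguards on the multiplier exclude the behavior in Theorem 5.2.
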